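# A spectral gap bound from the typical coarse Ricci curvature of nonnegatively curved Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains on graphs with nonnegative coarse Ricci curvature, whose transition probabilities along the edges are bounded below. For a finite reversible chain of this kind, we prove that curvature at least $K$ on a set of equilibrium measure $\varepsilon$ forces a spectral gap of order at least $K$, up to a power of $\ln(3/K)$. The constants depend only on $\varepsilon$ and on the lower bound for the transition probabilities. Up to this loss, Veysseire's harmonic mean bound therefore holds for such chains, and even holds with the median of the curvature. The proof rests on a contraction estimate which only involves the curvature met along the trajectories, and which does not need reversibility.

## Introduction

The spectral gap of a finite reversible Markov chain is at least the infimum of its coarse Ricci curvature [11]. A single flat edge makes this bound useless, and one of the problems listed by Ollivier in [12] is to replace the infimum by some average.

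On compact manifolds of positive Ricci curvature, Veysseire did this with the harmonic mean [15]. He extended the result to reversible diffusions satisfying a restrictive condition, called (H) in [16]. Further bounds for diffusions with variable curvature are given in [3]. For Markov chains, Veysseire obtained tail estimates from a nonnegative lower bound on the curvature which is a non-increasing function of the distance to a point [17].

On graphs, averages of the curvature have been used in several ways. Münch bounds the average distance by means of an average weighted by betweenness [7]. Ramos Olivé uses the total deficit of curvature below a threshold [14]. Münch and Rose use spectral and Kato conditions on the Bakry–Émery curvature [9]. In another direction, the gap has been bounded in terms of the curvature of a power of the kernel [13] and, in nonnegative curvature, in terms of the diameter or the observable diameter [6, 8]. To our knowledge, none of these results gives a gap comparable to the curvature at a typical point. The following example shows where the difficulty lies.

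**Example 1.** Take the generator $\Delta-\nabla V\cdot\nabla$ on $\mathbb R^n$ with $V$ smooth and convex, and let $\kappa$ be the smallest eigenvalue of the Hessian of $V$. Two infinitely close particles driven by the same noise stay infinitely close, and their distance shrinks at least by the factor $\exp(-\int_0^t\kappa(X_s)\,\mathrm ds)$. So the curvature is collected along a trajectory of the process, which is distributed according to the equilibrium measure if it starts from it.

On a graph, the distance between two coupled neighbours fluctuates. At time $t$ it may vanish with probability $1-O(t^{-1/2})$ and be of order $\sqrt t$ otherwise. The curvature is then collected along a long path joining the two particles. The inner points of this path are not distributed like the chain, and they could avoid the set where the curvature is positive.

We show that they cannot avoid it, up to logarithmic factors, when the curvature is nonnegative and the transition probabilities along the edges are bounded below. The examples of Section 2 show that both assumptions are needed. We do not know whether the logarithmic factors can be removed.

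## 1. The spectral gap and contraction theorems

Let $P$ be an irreducible transition kernel on a finite or countable set $X$ with at least two points.

**Definition 2.** The kernel $P$ is *$p$-elliptic*, where $p>0$, if $x\neq y$ and $P(x,y)>0$ imply $P(y,x)\geq p$.

In that case we write $x\sim y$ and call the ordered pair $(x,y)$ an *edge*. Let $d$ be the graph distance, $W_1$ the associated Wasserstein distance, and $\Delta\leq1/p$ the maximal degree. As in [11, 17], we set
$$\kappa(x,y):=1-W_1(P_x,P_y)\quad(x\sim y),\qquad\kappa(x):=\min_{y\sim x}\kappa(x,y).$$
We run the chain in continuous time. Its semigroup is $H^s:=\mathrm e^{s(P-I)}$, and $H^s_x$ is its law at time $s$ when it starts at $x$.

In this section, $\varepsilon$ and $K$ belong to $(0,1]$. The letters $c,C$ denote positive constants which depend only on $p$ and $\varepsilon$, and
$$b:=216\cdot81^{\Delta}.$$
We have not tried to optimize $b$.

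**Theorem 3.** *Let $P$ be a $p$-elliptic kernel on a finite set, reversible for the probability measure $\pi$. Assume that:*

- *$\kappa(x)\geq0$ for every $x$,*
- *$\pi(\kappa\geq K)\geq\varepsilon$.*

*Then every $B\subset X$ satisfies*
$$\sum_{x\in B,\,y\notin B}\pi(x)P(x,y)\geq\frac{c\sqrt K}{\ln^b(3/K)}\,\pi(B)\pi(X\setminus B),$$
*and the spectral gap $\lambda$ of $I-P$ satisfies*
$$\lambda\geq\frac{cK}{\ln^{2b}(3/K)}.$$

**Remark 4.** With $\varepsilon=\frac12$, we can take for $K$ a median of $\kappa$, if it is positive. If $\kappa>0$ everywhere and $\bar\kappa:=(\sum_x\pi(x)/\kappa(x))^{-1}$, the Markov inequality gives $\pi(\kappa\geq\bar\kappa/2)\geq\frac12$. Hence
$$\lambda\geq\frac{c(p)\,\bar\kappa}{\ln^{2b}(3/\bar\kappa)},$$
which is a discrete form of the bound of [15].

Theorem 3 comes from the following local estimate.

**Theorem 5.** *Let $P$ be $p$-elliptic with $\kappa\geq0$. Assume that a point $x$ and an integer $t\geq1$ satisfy*
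$$\frac1t\sum_{s=0}^{t-1}H^s_x(\kappa\geq K)\geq\varepsilon.\tag{1}$$
*Then, for every $y$ with $d(x,y)\geq16\sqrt{t/\varepsilon}$,*
$$W_1(H^{2t}_x,H^{2t}_y)\leq d(x,y)-\frac{c\sqrt t\,\min(1,Kt)}{\ln^b(3t)}.$$

**Theorem 6.** *Let $P$ be $p$-elliptic with $\kappa\geq0$. If (1) holds at every point with the same $t$, then for all $x,y\in X$ and $s\geq0$,*
$$W_1(H^s_x,H^s_y)\leq2\exp\left(-\frac{c\,s\min(K,1/t)}{\ln^b(3t)}\right)d(x,y).$$

For the rest of this section, $P$ is $p$-elliptic and $\kappa\geq0$. We use a path coupling in the sense of Bubley and Dyer [2], in which we keep track of the genealogy of the edges.

Let $e=(x,y)$ be an edge. We read the weights of an optimal coupling of $P_x$ and $P_y$ as the rates of the moves $(x,y)\to(x',y')\neq(x,y)$. We replace each move to $(y,y')$ with $y'\neq y$ by two separate moves, to $(y,y)$ and to $(x,y')$, each with the rate of the original move. This does not increase the drift of the distance, since $d(x,y')\leq2$. We get rates $q_e(x',y')$, of sum at most $2$, under which each endpoint jumps as the chain does, and
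$$\sum_{x',y'}q_e(x',y')\,(d(x',y')-1)\leq-\kappa(x,y),\qquad q_e(y,y)=P(x,y)\geq p.\tag{2}$$

A *path* is a sequence $\gamma=(x_0,\dots,x_n)$ such that each $e_i=(x_{i-1},x_i)$ is an edge. Repetitions are allowed, and the length $|\gamma|=n$ may be $0$. The *path process* $(\gamma_s)$ moves as follows.

- A move starts at $x_0$, towards a neighbour $x_0'$, with rate $P(x_0,x_0')$. It starts at $x_i$, $i\geq1$, towards a neighbour $x_i'$, with rate $q_{e_i}(x_{i-1},x_i')$.
- The move propagates instantly to the right. If $x_{l-1}$ goes to $x_{l-1}'\neq x_{l-1}$, then $x_l$ goes to $x_l'$ with probability $q_{e_l}(x_{l-1}',x_l')/P(x_{l-1},x_{l-1}')$. The propagation stops as soon as $x_l'=x_l$.
- Each edge is then replaced by a geodesic, fixed once and for all, between the new positions of its endpoints. The edges of this geodesic are its children.

By induction on $l$, the vertex $x_l$ jumps with the rates $P(x_l,\cdot)$ and the edge $e_l$ moves with the rates $q_{e_l}$. So each vertex follows the chain, and the descendants of any subpath form a path process. An edge is replaced at rate at most $2$ by at most three edges. Hence there is no explosion, and the number of moves in a bounded time has finite expectation.

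The modification leading to (2), and estimates like (b) below, go back to [1, 6, 10].

**Lemma 7.**

*(a) An edge $(x,y)$ has on average at most $1$ descendant at any time, and at most $1-\kappa(x,y)/3$ at time $1$.*

*(b) We have $\mathbb P(|\gamma_s|>0)\leq3|\gamma_0|/\sqrt{ps}$. In particular $\|H^s_x-H^s_y\|_{TV}\leq3d(x,y)/\sqrt{ps}$.*

*(c) If $f$ is $1$-Lipschitz, so is $f_s:=H^{t-s}f$ for $0\le s\le t$. For the chain $(X_s)$ started at a point, $\mathbb E[(f_s(X_s)-f_0(X_0))^2]\leq s$.*

**Proof:** By (2), the drift of the length is at most minus the sum of the curvatures of the edges. An edge is still unchanged at time $u$ with probability at least $\mathrm e^{-2u}$, and $\int_0^1\mathrm e^{-2u}\mathrm du\geq\frac13$. This proves (a).

For (b), we may assume $|\gamma_0|=1$. Let $a>0$ and $\varphi(n)=1-\mathrm e^{-an}$. While $n=|\gamma_u|$ is positive, the first edge is removed at rate at least $p$, with no other change. Since $\varphi$ is concave and increasing, the drift of $\varphi(|\gamma_u|)$ is then at most
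$$p\,(\varphi(n-1)-\varphi(n)+\varphi'(n))\leq-\tfrac12pa^2\mathrm e^{-an}.$$
Therefore $\mathbb E\varphi(|\gamma_u|)\leq a$ and $\int_0^s\mathbb E[\mathrm e^{-a|\gamma_u|}\mathbf 1_{|\gamma_u|>0}]\,\mathrm du\leq\frac2{pa}$. As $\mathbb P(|\gamma_u|>0)$ is non-increasing, we get $\mathbb P(|\gamma_s|>0)\leq a+\frac2{pas}$. We take $a=(ps)^{-1/2}$.

By (a), $H^s$ does not increase $W_1$ distances or Lipschitz norms. The martingale $f_s(X_s)$ has jumps of size at most $1$, at rate at most $1$, which gives (c). $\square$

The next lemma uses Wang's method of coupling by change of measure, which was adapted to this setting by Zhou [18].

**Lemma 8.** *For $g:X\to[0,1]$, $x,z\in X$ and $a,s>0$,*
$$H^sg(z)\leq\mathrm e^{a^2/2p}\sqrt{H^sg(x)}+\frac{d(x,z)}{a\sqrt s}.$$

**Proof:** Start the path process from a geodesic from $x$ to $z$, and add $a/\sqrt s$ to the rate at which the first edge is removed. The last vertex still follows the chain. While the length is positive, its drift is at most $-a/\sqrt s$. So the two ends differ at time $s$ with probability at most $d(x,z)/(a\sqrt s)$.

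The rate we have modified was at least $p$. By the Girsanov formula for jump processes, the density of the new law on $[0,s]$ with respect to the old one has second moment at most $\exp(s\cdot\frac{a^2}{sp})$. We conclude by applying the Cauchy–Schwarz inequality to the value of $g$ at the first vertex. $\square$

Until the end of the proof of Theorem 5, we observe the path process at integer times. Its filtration is $(\mathcal F_s)$. A bold letter $\mathbf e$ denotes an occurrence of an edge in the path, and $\mathbf e_u$ denotes its ancestor at time $u$. Let $j_s(e)$ be the expected number of occurrences of $e$ in $\gamma_s$. We view $j_s$ as a measure on the edges. By Lemma 7(a), we have $j_{s+1}=j_sQ$ for a substochastic matrix $Q$. For functions $\phi_s$ on the edges and $s\leq s'$, we set
$$V_\phi(s,s'):=\mathbb E\sum_{\mathbf e\in\gamma_{s'}}(\phi_{s'}(\mathbf e)-\phi_s(\mathbf e_s))^2=\sum_{e,e'}j_s(e)Q^{s'-s}(e,e')(\phi_{s'}(e')-\phi_s(e))^2.$$

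Fix a set $G\subset X$ and an integer $T\geq1$. Let $\vec G$ be the set of edges starting in $G$, and let $\Lambda:=\ln(3T)$.

**Definition 9.** A *configuration* consists of a power of two $t\leq T$, an initial path $\gamma$, a $1$-Lipschitz function $f$ and, for $0\leq s<t$, sets $A_s\subset G$ and functions $\chi_s\geq0$ on the edges. With $f_s=H^{t-s}f$, its *cost* is
$$\mathcal C:=\sum_{(x,y)\in\gamma}\big(1-f_0(y)+f_0(x)\big)+\frac1t\sum_{s<t}j_s(\mathbf 1_{\vec G}+\chi_s^2)+\sum_{u=1,2,4,\dots}\frac1u\sum_{0\leq s<t-u}V_\chi(s,s+u).$$
An edge $e$ is *allowed* at time $s$ if $\chi_s(e)<1$. The configuration has *type* $(k,\varepsilon,\delta)$ if:

1. the first vertex $X_s$ of $\gamma_s$ satisfies $\sum_{s<t}\mathbb P(X_s\in A_s,\ |\gamma_s|>0)\geq\varepsilon t$,
2. each point of $A_s$ is an endpoint of at most $k$ edges allowed at time $s$,
3. $\mathcal C\leq\delta\sqrt t$.

The cost is a sum of nonnegative contributions of the edges of $\gamma$. If $t'$ is a power of two and $\sigma+t'\leq t$, we can restrict a configuration to the time interval $[\sigma,\sigma+t')$, taking $\gamma_\sigma$ as initial path and $f_{\sigma+t'}$ as Lipschitz function. Let $\mathcal C_{\sigma,t'}$ be the cost of this restriction, which is a function of $\gamma_\sigma$. Its first term is $|\gamma_\sigma|$ minus a martingale, so its expectation does not increase with $\sigma$. Applying the Markov property to the two other terms, we get
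$$\mathbb E\,\mathcal C_{\sigma,t'}\leq\frac t{t'}\,\mathcal C,\qquad\sum_{\sigma=0}^{t-t'}\mathbb E\,\mathcal C_{\sigma,t'}\leq t\,\mathcal C.\tag{3}$$

In a configuration of small cost, the chain often visits $G$, whereas most of the path avoids it. The heart of the proof is that such a configuration produces another one with fewer allowed edges.

**Proposition 10.** *There exists $c_0=c_0(p,\varepsilon)>0$ with the following property. If there is a configuration of type $(k,\varepsilon,\delta)$ with $0<\delta\leq c_0\Lambda^{-216}$, then there is one of type $(k-1,\varepsilon/320,\delta^{1/9})$.*

The idea is to cut the path in two halves, and to attach to each edge of the graph the proportion $w$ of its occurrences which descend from the second half. Since the path seldom meets $G$, the function $w$ must make large jumps at points of $G$. On the other hand, $w$ varies slowly along lines of descent. So the part of the path which follows a jump does not use, for some time, the edge which precedes this jump. That edge can be forbidden.

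**Proof:** We use repeatedly that $\delta$ is small in terms of $p$ and $\varepsilon$. Conditions 1 and 3 give $\varepsilon t\leq\sum_{s<t}j_s(\vec G)\leq\delta t^{3/2}$, so $t\geq(\varepsilon/\delta)^2$ is large. We set
$$\beta:=\frac\varepsilon{160},\qquad N:=\frac4{\sqrt\beta},\qquad a:=\frac{32N}{\sqrt\varepsilon},\qquad\eta:=\frac{\mathrm e^{-a^2/p}}{16}.$$

*Step 1: from the first vertex to the middle vertex.*

Let $I$ be a large integer, depending only on $p$ and $\varepsilon$. For $I\leq i<2I$, cut $[0,t)$ into $2^i$ equal blocks, and choose one uniformly, independently of the process. Let $\sigma$ be its midpoint. Let $\alpha_-$ and $\alpha_+$ be the averages of $\mathbf 1_{X_s\in A_s,\,|\gamma_s|>0}$ over its first and second halves.

By orthogonality of the Haar functions, the sum over $i$ of $\frac14\mathbb E(\alpha_--\alpha_+)^2$ is at most $1$. We fix $i$ such that $\mathbb E(\alpha_--\alpha_+)^2\leq4/I$, and set $t_1:=t/2^{i+1}$ and $n:=\lceil N\sqrt{t_1}\rceil$.

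By condition 1, $\mathbb E\alpha_-\geq\varepsilon-I^{-1/2}$, so $\mathbb P(\alpha_-\geq\varepsilon/2)\geq\varepsilon/2-I^{-1/2}$. Let $\zeta:=\mathbb P(\alpha_+<\varepsilon/4\mid\sigma,\mathcal F_\sigma)$. We have
$$\mathbb P(\alpha_-\geq\varepsilon/2,\ \zeta>\eta)\leq\frac1\eta\,\mathbb P(\alpha_--\alpha_+\geq\varepsilon/4)\leq\frac{64}{\eta\varepsilon^2I}.$$
So $\mathbb P(\zeta\leq\eta)\geq\varepsilon/4$ if $I$ is large. On this event, $|\gamma_\sigma|>0$.

By Lemma 7(b), a path with fewer than $2n$ edges loses all of them within time $144n^2/p$ with probability at least $\frac12$. Let $\tau$ be the time at which the length vanishes. Since $\sigma$ is uniform on $2^i$ points spaced by $2t_1$,
$$\mathbb P(0<|\gamma_\sigma|<2n)\leq2\,\mathbb P(\sigma<\tau\leq\sigma+144n^2/p)\leq2^{1-I}(1+288N^2/p).$$
This is at most $\varepsilon/16$ if $I$ is large. By (3), we also have $\mathcal C_{\sigma,t_1}\leq\frac{16}\varepsilon4^I\delta\sqrt t$ outside an event of probability $\varepsilon/16$.

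So there is a realization with $\zeta\leq\eta$, $|\gamma_\sigma|\geq2n$ and $\mathcal C_{\sigma,t_1}\leq C\delta\sqrt{t_1}$. We keep the first $2n$ edges of $\gamma_\sigma$. Let $x,z,y$ be the first, middle and last vertices of this subpath.

Let $t_2:=\lfloor\varepsilon t_1/8\rfloor\geq\varepsilon t_1/16$. Let $g(v)$ be the probability that the chain, placed at $v$ at time $\sigma+t_2$, lies in $A_s$ for fewer than $\varepsilon t_1/8$ of the times $s\in[\sigma+t_2,\sigma+t_1)$. Then $H^{t_2}g(x)\leq\zeta\leq\eta$, and $d(x,z)\leq n\leq a\sqrt{t_2}/4$. Lemma 8 gives $H^{t_2}g(z)\leq\frac12$. Hence the chain started at $z$ at time $\sigma$ makes on average at least $\varepsilon t_1/16$ visits to the sets $A_s$ before time $\sigma+t_1$.

We restrict the configuration to this subpath and to $[\sigma,\sigma+t_1)$, shift time, and write $t$ for $t_1$. From now on $\gamma$ has $2n\leq C\sqrt t$ edges, $n\geq N\sqrt t$, condition 2 holds, $t$ is large, and
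$$\sum_{s<t}H^s_z(A_s)\geq10\beta t,\qquad\mathcal C\leq C\delta\sqrt t.\tag{4}$$

*Step 2: there are many large jumps.*

Let $A_s^*\subset A_s$ be the set of points $v$ such that
$$\sum_{u<m}H^u_v(A_{s+u})\geq\beta m\quad\text{for all }1\leq m\leq t-s.\tag{5}$$
Follow the chain started at $z$, and cut $[0,t)$ into consecutive blocks. If a block starts at time $s$ and the chain is then in $A_s^*$, the block has length $1$. Otherwise its length is the least $m$ which violates (5). By the Markov property, the blocks of the second kind contribute at most $\beta t$ to the sum in (4). So $\sum_{s<t}H^s_z(A_s^*)\geq9\beta t$. If $S$ is the set of integers in $[\beta t,(1-\beta)t]$, we get $\sum_{s\in S}H^s_z(A_s^*)\geq6\beta t$.

The first term of the cost is at most $n/2$, so $f_0(z)-f_0(x)$ and $f_0(y)-f_0(z)$ are at least $n/2$. Let
$$B_s:=\{v\in A_s^*:\ |f_s(v)-f_0(z)|<n/4\}.$$
By Lemma 7(c), each of $H^s_z(A_s^*\setminus B_s)$, $H^s_x(B_s)$ and $H^s_y(B_s)$ is at most $16t/n^2\leq\beta$. Thus
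$$\sum_{s\in S}\big(H^s_z(B_s)-H^s_x(B_s)-H^s_y(B_s)\big)\geq3\beta t.\tag{6}$$

Let $j_s^+\leq j_s$ be the mean measure of the descendants of the half of $\gamma$ which goes from $z$ to $y$. For every $s\geq0$, define $w_s:=j_s^+/j_s\in[0,1]$, with $0/0=0$. For every bounded function $g$ on $X$, a telescopic sum gives
$$\mathbb E\sum_{(v,v')\in\gamma_s}w_s(v,v')\,(g(v')-g(v))=\sum_{(v,v')}j_s^+(v,v')\,(g(v')-g(v))=H^sg(y)-H^sg(z).$$
An inner vertex of $\gamma_s$ lies between two consecutive edges $\mathbf e^-$ and $\mathbf e^+$. We call $J:=|w_s(\mathbf e^+)-w_s(\mathbf e^-)|$ its *jump*. We take $g=\mathbf 1_{B_s}$ and sum by parts along $\gamma_s$. Together with (6), this yields
$$\mathbb E\sum_{s\in S}\ \sum_{\text{inner vertices of }\gamma_s\text{ in }A_s^*}J\ \geq\ 3\beta t.$$

The expected number of terms in this sum is at most $\sum_{s<t}j_s(\vec G)\leq C\delta t^{3/2}$. So, for a suitable $c$, the jumps smaller than $\theta_0:=c/(\delta\sqrt t)$ contribute at most $\beta t$. The other jumps fall into at most $C\Lambda$ dyadic ranges, and one of these ranges, say $[\theta,2\theta)$ with $\theta_0\leq\theta\leq1$, contributes at least $ct/\Lambda$.

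For $s\in S$, call an inner vertex of $\gamma_s$ *marked* if it lies in $A_s^*$ and its jump is at least $\theta$. Set
$$r:=\theta\sqrt t\in[c/\delta,\sqrt t\,],\qquad M:=t/\theta=t^{3/2}/r.$$
Counting over all times $s\in S$, we have
$$\mathbb E\,\#\{\text{marked vertices}\}\geq cM/\Lambda.\tag{7}$$

We shall also need to know that $w$ varies slowly. Let $Z_s:=j_s(w_s^2)$. We have $j_{s'}w_{s'}=(j_sw_s)Q^{s'-s}$, and $Q$ is substochastic. Expanding the square in $V_w$ gives
$$V_w(s,s')\leq Z_s-Z_{s'},\qquad Z_0\leq2n\leq C\sqrt t.\tag{8}$$
In particular, $Z$ is non-increasing and $\sum_sV_w(s,s+u)\leq Cu\sqrt t$.

*Step 3: most marked vertices separate two old families.*

Let $h$ and $t'$ be the powers of two such that
$$\tfrac12\delta r^2<h\leq\delta r^2,\qquad\tfrac12\delta^{7/4}r^2<t'\leq\delta^{7/4}r^2.$$
Since $c/\delta\leq r\leq\sqrt t$, we have $1\leq t'\leq h\leq\beta t$. Let $u_0=0$ and $u_i=2^{i-1}$ for $1\leq i\leq m$, where $u_m=h$. We have $m\leq C\Lambda$.

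For $h\leq s<t$, an edge of $\gamma_s$ is *$u$-extreme* if it is the first or the last descendant of its ancestor at time $s-u$. It is then $u'$-extreme for every $u'\leq u$. Given functions $\phi_s$ and $\rho>0$, an edge $\mathbf e$ of $\gamma_s$ is *$(\phi,\rho)$-rough* if, for some $i<m$, it is $u_i$-extreme and
$$|\phi_{s-u_i}(\mathbf e_{s-u_i})-\phi_{s-u_{i+1}}(\mathbf e_{s-u_{i+1}})|\geq\rho/m.$$
This inequality is decided at time $s-u_i$. Given $\mathcal F_{s-u_i}$, an edge present at that time has descendants at time $s$ with probability at most $C/\sqrt{u_i+1}$, and at most two of them are $u_i$-extreme.

Suppose that $\sum_{s<t-u}V_\phi(s,s+u)\leq Du$ for every power of two $u$. By the Markov inequality, the expected number of rough edges, over all times $h\leq s<t$, is at most
$$\sum_{i<m}\frac C{\sqrt{u_i+1}}\,\frac{m^2}{\rho^2}\,D\,(u_{i+1}-u_i)\leq\frac{C\Lambda^2D\sqrt h}{\rho^2}.\tag{9}$$

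For $h\leq s<t$, an edge $\mathbf e$ of $\gamma_s$ is *bad* in each of the four cases below. In each case we bound the expected number of such edges, over all these times.

- It is $(w,\theta/16)$-rough. By (8) and (9), the bound is $C\Lambda^2\sqrt{th}/\theta^2$.
- It is $(\chi,1/2)$-rough. By (4) and (9), the bound is $C\Lambda^2\delta\sqrt{th}$.
- It is $h$-extreme and $\chi_{s-h}(\mathbf e_{s-h})\geq1/2$. By (4) and Lemma 7(b), the bound is $C\delta t^{3/2}/\sqrt h$.
- It is $h$-extreme and $|w_{s-h}(\mathbf e_{s-h})-w_\sigma(\mathbf e_\sigma)|\geq\theta/16$ for some multiple $\sigma\geq0$ of $h$ in $[s-3h,s-h]$. By (8) and Lemma 7(b), the bound is $\frac C{\theta^2\sqrt h}\sum_s(Z_{(s-3h)_+}-Z_{s-h})\leq C\sqrt{th}/\theta^2$.

Inserting the value of $h$, we get
$$\mathbb E\,\#\{\text{bad edges}\}\leq C\Lambda^2\sqrt\delta\,M.\tag{10}$$
If $\mathbf e\in\gamma_s$ is $h$-extreme and is not bad, then for every $\sigma$ as in the fourth case,
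$$\chi_s(\mathbf e)<1\qquad\text{and}\qquad|w_s(\mathbf e)-w_\sigma(\mathbf e_\sigma)|<\theta/8.\tag{11}$$

We call *corner* a marked vertex neither of whose two edges is bad. For a vertex of $\gamma_s$, this property is $\mathcal F_s$-measurable. By (7), (10) and the assumption on $\delta$,
$$\mathbb E\,\#\{\text{corners}\}\geq cM/\Lambda.\tag{12}$$

The two edges of a corner at time $s$ have different ancestors at time $s-h$. Indeed, suppose not, and let $i<m$ be the largest index for which their ancestors at time $s-u_i$ differ. Both edges are $u_i$-extreme and not rough. So their values of $w$ are within $\theta/16$ of the value at their common ancestor at time $s-u_{i+1}$. This contradicts $J\geq\theta$.

So both edges are $h$-extreme. Let $\sigma=\sigma(s)$ be the multiple of $h$ in $(s-2h,s-h]$, and let $\mathbf a^-$ and $\mathbf a^+$ be the ancestors of $\mathbf e^-$ and $\mathbf e^+$ at time $\sigma$. By (11),
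$$|w_\sigma(\mathbf a^+)-w_\sigma(\mathbf a^-)|\geq3\theta/4.\tag{13}$$
In particular $\mathbf a^-\neq\mathbf a^+$. The corner is the vertex at which the descendants of $\mathbf a^-$ end and those of $\mathbf a^+$ begin. Two different corners at the same time therefore have different $\mathbf a^-$ and different $\mathbf a^+$.

*Step 4: the new configuration.*

To a corner at time $s$ we attach a configuration of duration $t'$. Its initial path consists of the descendants of $\mathbf a^+$ at time $s$, and its Lipschitz function is $f_{s+t'}$. For $0\leq u<t'$, we set
$$\chi_u':=\chi_{s+u}+\frac2\theta\,|w_{s+u}-w_\sigma(\mathbf a^+)|,$$
$$A_u':=\{v\in A_{s+u}:\ v\text{ is an endpoint of an edge }e\text{ with }\chi_{s+u}(e)<1\leq\chi_u'(e)\}.$$
Since $\chi_u'\geq\chi_{s+u}$, condition 2 holds with $k-1$. It remains to find a corner for which the two other conditions hold.

We say that the corner *fails* at time $s+u$ if $\mathbf a^-$ or $\mathbf a^+$ has no descendant at that time, or if the last descendant of $\mathbf a^-$ is bad. Let
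$$F:=\frac1{t'}\sum_{u<t'}\mathbb P(\text{the corner fails at time }s+u\mid\mathcal F_s).$$
Suppose it does not fail at time $s+u$. The new path then has positive length, and its first vertex is an endpoint of the last descendant $\mathbf e$ of $\mathbf a^-$. This edge is $h$-extreme, and $\sigma\in[s+u-3h,s+u-h]$. By (11) and (13), we have $\chi_{s+u}(\mathbf e)<1\leq\chi_u'(\mathbf e)$. So the first vertex belongs to $A_u'$ as soon as it belongs to $A_{s+u}$. This vertex follows the chain from a point of $A_s^*$. By (5), condition 1 holds with $\beta-F$ in place of $\varepsilon$.

Let us estimate the sum of $F$ over all corners. For a given $u$, a bad edge makes at most one corner fail, so the contribution of bad edges is bounded by (10). To count extinctions, fix a multiple $\sigma<t$ of $h$; there are $t/h$ of them. On average, at most $C\sqrt{t/h}$ edges of $\gamma_\sigma$ have descendants at time $\sigma+h$. For each such edge, there are at most $t'$ times $s$ at which it has descendants while it has none at time $s+t'$. At each of these times it concerns at most two corners. Hence
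$$\mathbb E\sum_{\text{corners}}F\leq C\Lambda^2\sqrt\delta\,M+C\,\frac{t^{3/2}t'}{h^{3/2}}\leq C\Lambda^2\delta^{1/4}M.\tag{14}$$

Now let $\mathcal C'$ be the cost of the new configuration. The corners at a given time have initial paths which are disjoint subpaths of $\gamma_s$. Using $(A+B)^2\leq2A^2+2B^2$ and (3), we get
$$\mathbb E\sum_{\text{corners}}\mathcal C'\leq2t\,\mathcal C+\frac8{\theta^2}\sum_{s\in S}\frac1{t'}\sum_{u<t'}V_w(\sigma(s),s+u)+\frac{8t'}{\theta^2}\sum_{u=1,2,4,\dots,t'}\frac1u\sum_sV_w(s,s+u).$$
By (8), $V_w(\sigma(s),s+u)\leq Z_{(s-2h)_+}-Z_{s+h}$, and the sum of this over $s$ is at most $3hZ_0$. The three terms are thus bounded by $C\delta t^{3/2}$, $Ch\sqrt t/\theta^2$ and $C\Lambda t'\sqrt t/\theta^2$. Since $t'\leq h\leq\delta\theta^2t$, we obtain
$$\mathbb E\sum_{\text{corners}}\mathcal C'\leq C\Lambda\delta t^{3/2}=C\Lambda\delta rM\leq C\Lambda\delta^{1/8}\sqrt{t'}\,M.\tag{15}$$

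Comparing (14) and (15) with (12), we find a realization and a corner for which
$$F+\frac{\mathcal C'}{\sqrt{t'}}\leq C\Lambda^3\delta^{1/8}.$$
If $c_0$ is small enough, the right-hand side is at most $\delta^{1/9}$, and $\delta^{1/9}\leq\beta/2$. The configuration attached to this corner has type $(k-1,\beta/2,\delta^{1/9})$. $\square$

**Proof of Theorem 5:** There is no configuration of type $(-1,\varepsilon',\delta')$ with $\varepsilon'>0$, because condition 1 forces some $A_s$ to be nonempty. Applying Proposition 10 $2\Delta+1$ times, we see that for a suitable $c$,
$$\text{there is no configuration of type }(2\Delta,\ \varepsilon/4,\ c\Lambda^{-b}).\tag{16}$$

Take $G=\{\kappa\geq K\}$, and let $T$ be the power of two in $[t,2t)$. Set
$$\Omega:=d(x,y)-W_1(H^T_x,H^T_y).$$
As $W_1(H^s_x,H^s_y)$ is non-increasing in $s$, it is enough to bound $\Omega$ from below. We may assume $\Omega\leq d(x,y)/2$, since otherwise $\Omega\geq8\sqrt t$.

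By Kantorovich duality, there is a $1$-Lipschitz function $f$ with $H^Tf(y)-H^Tf(x)=W_1(H^T_x,H^T_y)$. Consider the configuration of duration $T$ given by a geodesic from $x$ to $y$, this function $f$, $A_s=G$ and $\chi_s=0$. Condition 2 holds with $k=2\Delta$.

If $|\gamma_s|=0$, then $f_s$ takes the same value at both ends of the path. One of the two corresponding martingales has then moved by at least $d(x,y)/4$. By Lemma 7(c), this has probability at most $32T/d(x,y)^2\leq\varepsilon/4$. By (1), $\sum_{s<T}H^s_x(G)\geq\varepsilon T/2$. So condition 1 holds with $\varepsilon/4$.

The first term of the cost is $\Omega$. By Lemma 7(a),
$$\frac K3\sum_{s<T}j_s(\vec G)\leq|\gamma_0|-\mathbb E|\gamma_T|\leq\Omega.$$
Thus $\mathcal C\leq\Omega\,(1+\frac3{KT})\leq4\Omega/\min(1,Kt)$. By (16), we must have $\mathcal C>c\Lambda^{-b}\sqrt T$. Since $\Lambda\leq2\ln(3t)$, the theorem follows. $\square$

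**Proof of Theorem 3:** Let $t=\lceil1/K\rceil$, and let $U$ be the set of points at which (1) holds with $\varepsilon/2$ in place of $\varepsilon$. As $\pi$ is invariant, $\pi(U)\geq\varepsilon/2$. Set $R=16\sqrt{2t/\varepsilon}$.

Let $B$ be a nonempty proper subset of $X$. Let $\mu$ and $\nu$ be the measure $\pi$ conditioned on $B$ and on $X\setminus B$, and let
$$\Phi:=\frac1{\pi(B)\pi(X\setminus B)}\sum_{x\in B,\,y\notin B}\pi(x)P(x,y).$$
By reversibility, $(\mu-\nu)(f-Pf)\leq\Phi\|f\|_{lip}$ for every function $f$. Therefore
$$(\mu-\nu)(f-H^sf)\leq\Phi\int_0^s\|H^uf\|_{lip}\,\mathrm du.\tag{17}$$

Draw $(x,y)$ from an optimal coupling of $\mu$ and $\nu$. Since $\max(\mu(U),\nu(U))\geq\pi(U)$, one of the two points lies in $U$ with probability at least $\varepsilon/2$. We distinguish two cases.

Suppose first that $\mathbb P(d(x,y)<R)\leq\varepsilon/4$. Then Theorem 5 applies to the pair with probability at least $\varepsilon/4$, and the other pairs are not moved apart. So
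$$W_1(\mu H^{2t},\nu H^{2t})\leq W_1(\mu,\nu)-\frac{c\sqrt t}{\ln^b(3t)}.$$
By (17) and duality, the left-hand side is at least $W_1(\mu,\nu)-2t\Phi$. Hence $\Phi\geq c/(\sqrt t\ln^b(3t))$.

Suppose now that $\mathbb P(d(x,y)<R)>\varepsilon/4$. We argue as in the semigroup proofs of Buser's inequality [4, 6]. Let $s=36R^2/p$. By Lemma 7(b), $\|H^s_x-H^s_y\|_{TV}\leq\frac12$ when $d(x,y)<R$, so $(\mu-\nu)(H^s\mathbf 1_B)\leq1-\varepsilon/8$. We also have $(\mu-\nu)(\mathbf 1_B)=1$ and $\|H^u\mathbf 1_B\|_{lip}\leq3/\sqrt{pu}$. Then (17) gives $\varepsilon/8\leq36\Phi R/p$, and so $\Phi\geq c/\sqrt t$.

In both cases we get the isoperimetric inequality. The bound on $\lambda$ follows from Cheeger's inequality [5], which states that
$$\lambda\geq\frac12\left(\min_{0<\pi(B)\leq1/2}\frac1{\pi(B)}\sum_{x\in B,\,y\notin B}\pi(x)P(x,y)\right)^2.\qquad\square$$

**Proof of Theorem 6:** Let $R=\lceil16\sqrt{t/\varepsilon}\rceil$. If $d(x,y)\geq R$, we can cut a geodesic from $x$ to $y$ into at least $d(x,y)/2R$ pieces of length at least $R$. By Theorem 5,
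$$W_1(H^{2t}_x,H^{2t}_y)\leq(1-\alpha)\,d(x,y),\qquad\text{with }\alpha=\frac{c\min(1,Kt)}{\ln^b(3t)}\leq1.$$
Now let $x\sim y$. Run the path process from this edge up to time $u=36R^2/p$, and let $D$ be the distance between its two ends. By Lemma 7, $\mathbb ED\leq1$ and $\mathbb E[D\mathbf 1_{D<R}]\leq3R/\sqrt{pu}=\frac12$. So
$$W_1(H^{u+2t}_x,H^{u+2t}_y)\leq(1-\alpha)\,\mathbb ED+\alpha\,\mathbb E[D\mathbf 1_{D<R}]\leq1-\frac\alpha2.$$
We sum this inequality along geodesics and iterate it. Since $u+2t\leq Ct$, this gives the result. $\square$

## 2. Some examples

Birth and death chains are enough to test the statement of Theorem 3. Let $m(x):=P(x,x+1)-P(x,x-1)$ be the drift. If $P(x,x+1)+P(x+1,x)\leq1$, the measures $P_x$ and $P_{x+1}$ are stochastically ordered. Then, as for the queue considered in [17],
$$\kappa(x,x+1)=m(x)-m(x+1).$$
Unless otherwise stated, we take $P(x,x\pm1)=\frac14\pm\frac{m(x)}2$ and suppress the jumps which would leave $X$. This suppression can only increase the curvature of the two extreme edges.

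**Example 11 (The power of $K$ is optimal).** Let $n$ be a multiple of $3$, $X=\{-n,\dots,n\}$ and $K=\frac1{8n}$. Take $m(0)=0$. Let $m(x)-m(x+1)$ be $K$ if $x$ or $x+1$ is a multiple of $3$, and $0$ otherwise.

This chain is $\frac3{16}$-elliptic. We have $\kappa\geq K$ at the multiples of $3$, which carry at least one fifth of the mass, and $\kappa=0$ elsewhere. So the infimum of the curvature is $0$. Any non-increasing radial lower bound, as used in [17], vanishes from radius $1$ on, and the diameter bound of [6] is only of order $K^2$. Theorem 3 gives a gap of order at least $K$, up to logarithms.

Conversely, $\pi(x+1)/\pi(x)=1+O(K(1+|x|))$, so the values of $\pi$ on $[-\sqrt n,\sqrt n]$ are comparable. The function $f(x)=x$ therefore has variance at least $cn$, and $\lambda\leq CK$.

**Example 12 (Ellipticity is needed).** Let $X=\{0,\dots,n\}$ with $n$ large. Take $P(0,1)=P(n,n-1)=n^{-2}$, and $m(x)=n^{-2}(\frac12-\frac xn)$ for $0<x<n$.

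The two extreme edges have curvature at least $\frac12n^{-2}$, and the other edges have curvature $n^{-3}$. For $0\leq x<n$, we have $\pi(x)P(x,x+1)=(1+o(1))\,\pi(0)\,n^{-2}$. So the inner points have total mass $O(1/n)$, and $\sum_x\pi(x)/\kappa(x)=O(n^2)$. The harmonic mean and the median of the curvature are both of order $n^{-2}$.

On the other hand, $f(x)=x$ has Dirichlet form $(1+o(1))/2n$ and variance $(1+o(1))\,n^2/4$. Hence $\lambda\leq(2+o(1))\,n^{-3}$. Without a lower bound on the transition probabilities, the harmonic mean bound thus fails by a power of the curvature, even for reversible chains of degree $2$ whose curvature is positive everywhere.

**Example 13 (Nonnegative curvature is needed).** Let $X=\{-n,\dots,n\}$ with $n$ large, $K=\frac1{8n}$ and $m(x)=K(\frac n2\operatorname{sgn}(x)-x)$.

This chain is $\frac3{16}$-elliptic. Its curvature is at least $K$, except on the edges touching $0$, where it is negative. The drift points towards $\pm n/2$, and $\pi(0)\leq\mathrm e^{-cn}$. So $\kappa\geq K$ outside a set of exponentially small measure. Nevertheless, the test function $\operatorname{sgn}(x)$ shows that $\lambda\leq C\mathrm e^{-cn}$.
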